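# Symmetric Splitting of Epistemic Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epistemic splitting theorem computes the world views of a ground epistemic logic program from those of two parts, a bottom and a top, when the top reads the bottom only through subjective literals. It is known for Gelfond's 1991 semantics (G91) and for Founded Autoepistemic Equilibrium Logic (C19). We extend it to any number of modules that share no atoms outside modal operators but may query each other cyclically. The modules can be arbitrary theories, with quantifiers over ground terms, nested modal operators and modal formulas that mix atoms of several modules. For G91 no further hypothesis is needed. For C19 we prove the theorem under three syntactic conditions and show that none of them can be dropped. In particular, no reduct computed formula by formula gives a C19 splitting theorem for all theories, even with just a bottom and a top. For programs only one of the conditions, on positive dependencies, is a restriction, and we give an exact modular test that replaces it.

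## 1 Introduction

Epistemic specifications (Gelfond 1991) add to logic programs an operator $\mathbf K$ that inspects a whole collection of stable models, called a *world view*. Since the rules that inspect this collection also produce it, many competing semantics have been proposed. To compare them, Cabalar, Fandinno and Fariñas del Cerro (2021) introduced *epistemic splitting*. Suppose that a program consists of a self-contained bottom and a top that mentions bottom atoms only under modal operators. The property requires that world views can be found by solving the bottom, evaluating the queries of the top, and solving what remains. Their main theorem is that G91 has this property. Fandinno (2019) proved the same for C19, the semantics of Cabalar et al. (2020) that rejects self-supported world views.

Both theorems concern ground programs, and in both the information flows in one direction. The survey by Fandinno, Faber and Gelfond (2022, Section 4.2) leaves open the extension to arbitrary theories with quantifiers. In this paper we remove both restrictions. We divide a theory into any family of modules, each of which uses only its own atoms outside $\mathbf K$. Quantifiers range over ground terms, strong negation is applied only to atoms, and $\mathbf M$ abbreviates $\neg\mathbf K\neg$. Our results are the following.

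1. The G91-world views are exactly the products of world views of the modules, each module being reduced with respect to the others (Main Theorem, Part I). The case of a bottom and a top answers the open question for G91.
2. The same holds for C19 under three conditions, which concern heads, positive dependencies and positive occurrences of $\mathbf K$ (Main Theorem, Part II).
3. If $\mathbf K$ has no positive occurrences, as in every program, the C19-world views have an exact modular description with no condition on dependencies (Theorem 1).
4. None of the three conditions can be omitted. The dependency condition is the weakest possible in terms of the dependency graph and the partition of the atoms (Theorem 2). Without the condition on $\mathbf K$, no formula-by-formula reduct works, even with a fixed supply of auxiliary atoms (Theorem 3).

Other splitting results for epistemic programs are also ordered. Watson (2000) lets the top use bottom atoms objectively, subject to a semantic safety condition, so his theorem and ours are incomparable. Costantini and Formisano (2024) study a top-down variant of epistemic splitting. Stratified autoepistemic theories were split by Gelfond and Przymusinska (1992) and by Vennekens et al. (2006), who also work with products of sets of worlds. Hecher et al. (2020) decompose ground epistemic programs along non-epistemic connections in order to bound the number of solver calls.

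Without modal operators, symmetric splitting is due to Oikarinen and Janhunen (2008) and Ferraris et al. (2009), and its infinitary form to Harrison and Lifschitz (2016). Our first two conditions for C19, and Lemmas 2 and 3, are modal versions of theirs. From Fandinno (2019) we take the strategy of treating C19 as G91 plus a minimality test.

Section 2 gives an example and Section 3 fixes the background. Section 4 defines the new property, and Section 5 contains the theorems and counterexamples. Section 6 applies the results to a first-order specification.

## 2 Motivation

We use a variation of the scholarship example of Gelfond (1991).

**Example 1.** Two colleges $i=1,2$ each grade an applicant as high or fair. A high grade leads to an offer. So does a fair grade, unless the other college is known to make an offer:

$$
high_i\vee fair_i\qquad\quad \mathit{offer}_i\leftarrow high_i\qquad\quad \mathit{offer}_i\leftarrow fair_i,\ \mathtt{not}\ \mathbf K\,\mathit{offer}_{3-i}
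$$

An epistemic splitting set containing one of these six atoms contains all of them, so the known theorem cannot separate the colleges. Yet each college needs a single bit from the other. Depending on that bit, its world view is one of

$$
G_i=[\{high_i,\mathit{offer}_i\},\{fair_i,\mathit{offer}_i\}],\qquad S_i=[\{high_i,\mathit{offer}_i\},\{fair_i\}],
$$

which we call generous and strict. A college is generous exactly when the other is strict. We therefore expect two world views, one combining $G_1$ with $S_2$ and one combining $S_1$ with $G_2$.

Two difficulties appear beyond this example. First, a query of college 1 such as $\mathbf K(\mathit{offer}_1\vee \mathit{offer}_2)$ need not receive a truth value from college 2. Against $S_2$, it should become the residual query $\mathbf K\,\mathit{offer}_1$. Second, the rules $a\leftarrow\mathbf Kb$ and $b\leftarrow\mathbf Ka$ each look well supported once the conclusion of the other is given, although together they are circular. A semantics that rejects self-support thus needs an additional hypothesis or an additional test.

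## 3 Background of epistemic theories

*Formulas* over a set $At$ of atoms are built from atoms by $\bigwedge\Phi$ and $\bigvee\Phi$, for any set $\Phi$ of formulas, by $\varphi\to\psi$ and by $\mathbf K\varphi$. We put $\top=\bigwedge\emptyset$, $\bot=\bigvee\emptyset$, $\neg\varphi=\varphi\to\bot$ and, following Fandinno (2019), $\mathbf M\varphi=\neg\mathbf K\neg\varphi$. A *theory* is a set of formulas. It is *objective* if $\mathbf K$ does not occur in it. We write $Obj(\varphi)$ for the set of atoms with an occurrence in $\varphi$ outside the scope of $\mathbf K$, and extend such notation to theories by union. We use the axiom of choice freely.

A *program* is a set of implications $Body\to Head$. The head is a finite disjunction of atoms. The body is a finite conjunction of literals $l$, $\mathbf Kl$, $\mathbf Ml$, $\neg\mathbf Kl$ and $\neg\mathbf Ml$, where $l$ is an atom or truth constant preceded by at most two negations. A strongly negated atom ${\sim}a$ is treated as another atom, and $\neg(a\wedge{\sim}a)$ is counted as part of the theory.

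A first-order sentence is identified with its grounding, in which $\forall$ and $\exists$ become $\bigwedge$ and $\bigvee$ over all ground terms (cf. Truszczyński 2012). An outermost conjunction may be replaced by the set of its conjuncts.

A *pair* is $x=(H,T)$ with $H\subseteq T\subseteq At$. We put $x^t=(T,T)$ and identify $(T,T)$ with $T$. An *HT-view* is a non-empty set $Y$ of pairs. Let

$$
Y^t=\{x^t\mid x\in Y\},\qquad Gap(Y)=\bigcup_{(H,T)\in Y}(T\setminus H).
$$

If $Gap(Y)=\emptyset$, then $Y$ is *total* and is simply called a *view*. For $U\subseteq At$ we write $\overline U=At\setminus U$, $x|_U=(H\cap U,T\cap U)$ and $Y|_U=\{x|_U\mid x\in Y\}$. An object is *over* $U$ if it involves only atoms of $U$. Satisfaction is defined for any pair $x=(H,T)$, whether or not it belongs to $Y$:

- $Y,x\models a$ iff $a\in H$;
- $Y,x\models\bigwedge\Phi$ (respectively $\bigvee\Phi$) iff $Y,x\models\varphi$ for all (respectively some) $\varphi\in\Phi$;
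- $Y,x\models\varphi\to\psi$ iff $Y,x\models\varphi$ implies $Y,x\models\psi$ (the *here* clause), and $Y^t,x^t\models\varphi$ implies $Y^t,x^t\models\psi$ (the *there* clause);
- $Y,x\models\mathbf K\varphi$ iff $Y,y\models\varphi$ for all $y\in Y$.

We call $Y$ a *model* of $\Gamma$, written $Y\models\Gamma$, if $Y,x\models\Gamma$ for all $x\in Y$. Two formulas or theories are *equivalent* if the same $Y,x$ satisfy them. Direct inductions give the following facts.

**Observation 1.**

(a) If $Y,x\models\varphi$, then $Y^t,x^t\models\varphi$. Hence $Y,x\models\neg\varphi$ iff $Y^t,x^t\not\models\varphi$.

(b) If $Obj(\varphi)\subseteq U$ and $x|_U=y|_U$, then $Y,x\models\varphi$ iff $Y,y\models\varphi$.

(c) A formula without atoms is equivalent to $\top$ or to $\bot$.

For a view $W$, the theory $\Gamma^W$ results from replacing each maximal subformula $\mathbf K\varphi$ by its truth value in $W$. Its stable models are

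$$
SM[\Gamma^W]=\{T\mid W,T\models\Gamma\text{ and there is no }H\subsetneq T\text{ with }W,(H,T)\models\Gamma\}.
$$

Each of them is contained in $Obj(\Gamma)$, by Observation 1(b) with $H=T\cap Obj(\Gamma)$.

**Definition 1 (G91).** A view $W$ is a *G91-world view* of $\Gamma$ if $W=SM[\Gamma^W]$.

**Definition 2 (C19).** Call $(Y,x)$ a *belief model* of $\Gamma$ if $Y\models\Gamma$ and $Y,x\models\Gamma$. A belief model $(W,T)$ with $W$ total is *in equilibrium* if no other belief model $(Y,x)$ has $Y^t=W$ and $x^t=T$. A view $W$ is a *C19-world view* of $\Gamma$ if $W=\{T\mid (W,T)\text{ is in equilibrium}\}$.

On finitary formulas these are the usual definitions. Both are invariant under equivalence.

We say that $Y$ *undercuts* $W$ in $\Gamma$ if $Y$ is a non-total model of $\Gamma$ with $Y^t=W$. If nothing undercuts $W$, it is *minimal* for $\Gamma$. The next result is Theorem 4 of Fandinno (2019). We include a proof because our formulas may be infinite.

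**Proposition 1.** *A view is a C19-world view of $\Gamma$ iff it is a G91-world view of $\Gamma$ and is minimal for $\Gamma$.*

*Proof.* Both sides imply $W\models\Gamma$, so assume this. If $Y$ undercuts $W$, take any $x\in Y$. The belief model $(Y,x)$ shows that $(W,x^t)$ is not in equilibrium, although $x^t\in W$. So both sides fail. If $W$ is minimal, every belief model $(Y,x)$ with $Y^t=W$ has $Y=W$. Then $(W,T)$ is in equilibrium iff $T\in SM[\Gamma^W]$. ∎

## 4 Symmetric epistemic splitting

We keep from epistemic splitting sets only the requirement that foreign atoms are read through $\mathbf K$.

**Definition 3 (Modular splitting).** A *modular splitting* of $\Gamma$ is a family $(U_i,\Gamma_i)_{i\in N}$, of any cardinality, such that the *blocks* $U_i$ are pairwise disjoint with union $At$, $\Gamma=\bigcup_i\Gamma_i$, and $Obj(\Gamma_i)\subseteq U_i$ for every *module* $\Gamma_i$.

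Given HT-views $X_i$ over pairwise disjoint sets $U_i$, their *product* $\bigsqcup_iX_i$ is the set of pairs $x$ over $\bigcup_iU_i$ such that $x|_{U_i}\in X_i$ for all $i$. The empty product is $[\emptyset]$. The projection of the product to $U_i$ is $X_i$, and $(\bigsqcup_iX_i)^t=\bigsqcup_iX_i^t$.

To reduce a query that mixes blocks, we make one copy of it for each foreign belief set.

**Definition 4 (Reduct of a module).** Let $U\subseteq At$ and let $V$ be a view over $\overline U$. For $J\subseteq\overline U$, define a formula $\varphi[J]$ over $U$ as follows. An atom in $U$ is unchanged, an atom in $J$ becomes $\top$, and any other atom becomes $\bot$. The operation commutes with $\bigwedge$, $\bigvee$ and $\to$, and

$$
(\mathbf K\varphi)[J]=\bigwedge\{\mathbf K(\varphi[J'])\mid J'\in V\}.
$$

For a theory $\Delta$ with $Obj(\Delta)\subseteq U$, put $E_U(\Delta,V)=\{\varphi[\emptyset]\mid\varphi\in\Delta\}$.

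In Example 1, with $V=S_2$, the query $\mathbf K(\mathit{offer}_1\vee \mathit{offer}_2)$ becomes $\mathbf K(\mathit{offer}_1\vee\top)\wedge\mathbf K(\mathit{offer}_1\vee\bot)$, which is equivalent to $\mathbf K\,\mathit{offer}_1$. The reduct of a finite formula is finite. That of a first-order sentence is in general infinitary.

**Lemma 1.** *Let $X$ be an HT-view over $U$, let $V$ be a view over $\overline U$, and let $Obj(\Delta)\subseteq U$. For every pair $x$,*

$$
X\sqcup V,\,x\models\Delta\quad\text{iff}\quad X,\,x|_U\models E_U(\Delta,V).
$$

*In particular, $X\sqcup V\models\Delta$ iff $X\models E_U(\Delta,V)$.*

*Proof.* We show by induction on an arbitrary $\varphi$ that, for all $X$ and $(H,T)$ over $U$ and all $J\subseteq\overline U$,

$$
X\sqcup V,\,(H\cup J,T\cup J)\models\varphi\quad\text{iff}\quad X,(H,T)\models\varphi[J].
$$

Atoms, conjunctions and disjunctions are immediate. For an implication, apply the induction hypothesis to $X,(H,T)$ and to $X^t,T$, using $(X\sqcup V)^t=X^t\sqcup V$. For $\mathbf K\psi$, the left side says that $\psi$ holds in $X\sqcup V$ at $(H'\cup J',T'\cup J')$ for all $(H',T')\in X$ and $J'\in V$. By the induction hypothesis, this means that $X$ satisfies $\mathbf K(\psi[J'])$ for all $J'\in V$, which is the right side. The lemma follows from the case $J=\emptyset$ and Observation 1(b). ∎

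Given a modular splitting and views $W_i$ over $U_i$, we abbreviate

$$
V_i=\bigsqcup_{j\neq i}W_j,\qquad E_i=E_{U_i}(\Gamma_i,V_i).
$$

**Definition 5 (Solution).** For a semantics $\mathcal S$, the family $(W_i)_{i\in N}$ is an *$\mathcal S$-solution* if each $W_i$ is an $\mathcal S$-world view of $E_i$.

This mutual condition resembles the equilibria of multi-context systems (Brewka and Eiter 2007).

**Property 1 (Symmetric epistemic splitting).** A semantics $\mathcal S$ *respects* a modular splitting of $\Gamma$ if the $\mathcal S$-world views of $\Gamma$ are exactly the products $\bigsqcup_iW_i$ of the $\mathcal S$-solutions.

The correspondence is then one-to-one, because a product determines its factors.

Call a modular splitting *ordered* if $N$ is well-ordered and each $\Gamma_i$ is over $\bigcup_{j\le i}U_j$. Call it *stratified* if, in addition, the atoms in the scope of $\mathbf K$ in $\Gamma_i$ lie in $\bigcup_{j<i}U_j$.

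**Proposition 2.** *In an ordered splitting, $E_i$ depends only on the views $W_j$ with $j<i$. A stratified splitting has at most one G91-solution.*

*Proof.* The reduct depends on $V_i$ only through its projection to the atoms of $\Gamma_i$, which gives the first claim. In the stratified case, the subformulas $\mathbf K\psi$ of $E_i$ contain no atoms. So $E_i$ is equivalent to an objective theory and has at most one G91-world view. Two solutions therefore cannot have a least index at which they differ. ∎

Property 1 contains the epistemic splitting property of Cabalar et al. (2021). Their bottom and top form an ordered splitting of a program into two modules. Up to equivalence, our reduct leaves $\mathbf Kl$ unchanged when the atom of $l$ belongs to the module, and otherwise replaces it by its truth value in the foreign view. So the bottom is unchanged and the top receives their subjective reduct.

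## 5 Symmetric splitting in existing semantics

Among the semantics compared by Cabalar et al. (2021), those that differ on programs from both G91 and C19 already fail epistemic splitting. We therefore study these two.

### 5.1 Symmetric splitting in G91

**Main Theorem, Part I.** *G91 respects every modular splitting of every theory.*

*Proof.* We first show that, for every view $W$,

$$
SM[\Gamma^W]=\{T\mid T\cap U_i\in SM[\Gamma_i^W]\text{ for all }i\}.\tag{1}
$$

By Observation 1(b), $W,x\models\Gamma$ iff $W,x|_{U_i}\models\Gamma_i$ for all $i$. So membership in either side implies $W,T\models\Gamma$, and we assume this. If $W,(H,T)\models\Gamma$ with $H\subsetneq T$, then $H\cap U_i\subsetneq T\cap U_i$ for some $i$, and so $T\cap U_i\notin SM[\Gamma_i^W]$. Conversely, if $W,(H_i,T\cap U_i)\models\Gamma_i$ with $H_i\subsetneq T\cap U_i$, then $W,(H_i\cup(T\setminus U_i),T)\models\Gamma$, and so $T\notin SM[\Gamma^W]$. This proves (1).

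Next, if $W=\bigsqcup_jW_j$ is a product of views, then

$$
SM[\Gamma_i^W]=SM[E_i^{W_i}].\tag{2}
$$

Indeed, both sides consist of subsets of $U_i$, and Lemma 1 gives $W,x\models\Gamma_i$ iff $W_i,x\models E_i$ for every pair $x$ over $U_i$.

Now let $W$ be a G91-world view, and put $W_i=SM[\Gamma_i^W]$. By (1), each $W_i$ is non-empty and $W=\bigsqcup_iW_i$. By (2), $(W_i)_i$ is a solution. Conversely, let $W$ be the product of a solution $(W_i)_i$. Then (2) gives $SM[\Gamma_i^W]=W_i$, and (1) gives $SM[\Gamma^W]=W$. ∎

With Proposition 2 we obtain the following.

**Corollary 1.** *Let $\Gamma=\Gamma_b\cup\Gamma_t$ be a first-order or infinitary theory, where $\Gamma_b$ is over $U$ and $Obj(\Gamma_t)\cap U=\emptyset$. The G91-world views of $\Gamma$ are exactly the views $W_b\sqcup W_t$ such that $W_b$ is a G91-world view of $\Gamma_b$ and $W_t$ is a G91-world view of $E_{\overline U}(\Gamma_t,W_b)$.*

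Likewise, a theory with a stratified splitting of any ordinal length has at most one G91-world view, and hence at most one C19-world view. Cabalar et al. (2021) proved uniqueness for finite stratified programs.

### 5.2 Symmetric splitting in C19

An occurrence in a formula is *negated* if it lies within the $\psi$ of a subformula $\neg\psi$. It is *positive* (respectively *negative*) if it is not negated and lies in the antecedents of an even (respectively odd) number of implications. Thus negated occurrences are neither positive nor negative. An occurrence is *strictly positive* if it lies in no antecedent. Being in the scope of $\mathbf K$ has no effect on these notions. We write $Pos(\varphi)$, $Neg(\varphi)$ and $P(\varphi)$ for the sets of atoms with a positive, a negative and a strictly positive occurrence.

The *dependency graph* of a formula or theory has an edge from $a$ to $b$ if some implication $\chi\to\psi$ occurs strictly positively with $a\in P(\psi)$ and $b\in Pos(\chi)$. We consider three conditions on a modular splitting.

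- **(C1)** $P(\Gamma_i)\subseteq U_i$ for every $i$.
- **(C2)** Every infinite walk in the dependency graph of $\Gamma$ eventually stays in one block.
- **(C3)** If $\mathbf K\psi$ has a positive occurrence in $\Gamma_i$, then $Obj(\psi)\subseteq U_i$ or $Obj(\psi)\cap U_i=\emptyset$.

Every modular splitting of a program satisfies (C1) and (C3). For finite $At$, (C2) says that no cycle meets two blocks. It allows positive cycles inside a module and cycles through negation between modules.

We need three lemmas. The first two adapt Lemmas 2–4 of Harrison and Lifschitz (2016).

**Lemma 2.** *Let $x\in Y$. If $Y^t,x^t\models\varphi$ and $P(\varphi)\cap Gap(Y)=\emptyset$, then $Y,x\models\varphi$.*

*Proof.* We use induction on $\varphi$. Atoms, conjunctions and disjunctions are immediate. For $\mathbf K\psi$, apply the induction hypothesis at every $y\in Y$. For $\chi\to\psi$, the there clause is given. If $Y,x\models\chi$, then $Y^t,x^t\models\chi$ by Observation 1(a). Hence $Y^t,x^t\models\psi$, and $Y,x\models\psi$ by the induction hypothesis. ∎

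For $D\subseteq Gap(Y)$ and $x=(H,T)$, put $x^D=(H\cup(T\setminus D),T)$ and $Y^D=\{x^D\mid x\in Y\}$. Then $(Y^D)^t=Y^t$ and $Gap(Y^D)=D$.

**Lemma 3.** *Let $D\subseteq Gap(Y)$, $R=Gap(Y)\setminus D$ and $x\in Y$.*

*(a) If $Neg(\varphi)\cap R=\emptyset$ and $Y,x\models\varphi$, then $Y^D,x^D\models\varphi$.*

*(b) If $Pos(\varphi)\cap R=\emptyset$ and $Y^D,x^D\models\varphi$, then $Y,x\models\varphi$.*

*(c) If the dependency graph of $\varphi$ has no edge from $D$ to $R$ and $Y,x\models\varphi$, then $Y^D,x^D\models\varphi$.*

*Proof.* We prove (a) and (b) by simultaneous induction. The atomic case holds because passing from $x$ to $x^D$ only adds atoms of $R$ to $H$. Conjunctions and disjunctions are immediate, and so is $\mathbf K$, because $x\mapsto x^D$ maps $Y$ onto $Y^D$. A negation has the same value on both sides by Observation 1(a).

For any other implication $\chi\to\psi$, the there clauses coincide. In (a), both $Pos(\chi)$ and $Neg(\psi)$ avoid $R$. So $Y^D,x^D\models\chi$ gives $Y,x\models\chi$ by (b), then $Y,x\models\psi$, and then $Y^D,x^D\models\psi$ by (a). Case (b) is symmetric, using (a) for $\chi$ and (b) for $\psi$.

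We prove (c) by a separate induction. Atoms, conjunctions, disjunctions and $\mathbf K$ are handled as in (a), since the graphs of their immediate subformulas are contained in that of $\varphi$. Let $\varphi=\chi\to\psi$. By Observation 1(a), $Y^t,x^t\models\varphi$. If $P(\psi)\cap D=\emptyset$, Lemma 2 applied to $Y^D$ gives the claim. Otherwise the hypothesis on edges gives $Pos(\chi)\cap R=\emptyset$. Then $Y^D,x^D\models\chi$ implies $Y,x\models\chi$ by (b), and so $Y,x\models\psi$. The graph of $\psi$ is contained in that of $\varphi$, so $Y^D,x^D\models\psi$ by the induction hypothesis. ∎

A further obstacle has no counterpart in the objective case. An HT-view that undercuts a product need not be a product, because it may omit an atom next to some foreign belief sets and keep it next to others. The next lemma lets us enlarge it to a product.

**Lemma 4.** *Let $Y\subseteq Z$ be HT-views with $Y^t=Z^t$. Call $\mathbf K\psi$ local if $Y|_A=Z|_A$ for some $A\supseteq Obj(\psi)$. Let $x$ be any pair.*

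*(a) If every $\mathbf K\psi$ occurring positively in $\varphi$ is local, then $Y,x\models\varphi$ implies $Z,x\models\varphi$.*

*(b) If every $\mathbf K\psi$ occurring negatively in $\varphi$ is local, then $Z,x\models\varphi$ implies $Y,x\models\varphi$.*

*Proof.* We use simultaneous induction. Atoms, conjunctions and disjunctions are immediate, and negations follow from Observation 1(a). For any other implication the there clauses coincide. The here clause follows by applying the opposite statement to the antecedent and the same statement to the consequent.

Let $\varphi=\mathbf K\psi$. In (a), this formula is itself local, say with the set $A$. Given $z\in Z$, choose $y\in Y$ with $y|_A=z|_A$. From $Y,y\models\psi$ we get $Z,y\models\psi$ by the induction hypothesis, and then $Z,z\models\psi$ by Observation 1(b). In (b), every $y\in Y$ lies in $Z$. So $Z,y\models\psi$, and $Y,y\models\psi$ by the induction hypothesis. ∎

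**Main Theorem, Part II.** *C19 respects every modular splitting that satisfies (C1), (C2) and (C3). More precisely:*

*(a) under (C1), every C19-world view is the product of a C19-solution;*

*(b) under (C2) and (C3), the product of every C19-solution is a C19-world view.*

*Proof.* By Proposition 1 and Part I, we may fix a G91-solution $(W_i)_i$ with product $W$. It remains to compare the minimality of $W$ for $\Gamma$ with the minimality of each $W_i$ for $E_i$.

(a) Suppose that $X$ undercuts $W_i$ in $E_i$, and put $Y=X\sqcup V_i$. Then $Y^t=W$ and $\emptyset\ne Gap(Y)\subseteq U_i$. Lemma 1 gives $Y\models\Gamma_i$. For $j\ne i$, we have $W\models\Gamma_j$, and $P(\Gamma_j)\cap Gap(Y)=\emptyset$ by (C1). So $Y\models\Gamma_j$ by Lemma 2. Hence $Y$ undercuts $W$ in $\Gamma$.

(b) Suppose that $Y$ undercuts $W$ in $\Gamma$. For $a\in Gap(Y)$, let $D_a$ consist of $a$ and all atoms reachable from it in the subgraph of the dependency graph induced by $Gap(Y)$. Some $D_a$ lies within one block. Otherwise every atom of $Gap(Y)$ has a path in this subgraph to a different block, and concatenating such paths contradicts (C2).

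Fix such a set $D=D_a\subseteq U_i$. No edge leads from $D$ to $Gap(Y)\setminus D$, so $Y^D\models\Gamma$ by Lemma 3(c). Put

$$
X=Y^D|_{U_i},\qquad Z=X\sqcup V_i.
$$

Then $X^t=W_i$ and $Gap(X)=D\neq\emptyset$. Since $Gap(Y^D)\subseteq U_i$ and $(Y^D)^t=W$, the projection of $Y^D$ to $\overline{U_i}$ is $V_i$. Thus $Y^D\subseteq Z$ and $Z^t=W$, and these two HT-views have the same projections to $U_i$ and to $\overline{U_i}$.

By (C3), every $\mathbf K\psi$ occurring positively in $\Gamma_i$ is therefore local. Lemma 4(a) gives $Z,y\models\Gamma_i$ for all $y\in Y^D$. By Lemma 1, $X,y|_{U_i}\models E_i$ for all these $y$, that is, $X\models E_i$. Hence $X$ undercuts $W_i$ in $E_i$. ∎

**Corollary 2.** *C19 respects every ordered splitting that satisfies (C1) and (C3). In particular, Corollary 1 holds for C19 provided that $P(\Gamma_t)\cap U=\emptyset$ and no $\mathbf K\psi$ occurring positively in $\Gamma_t$ has $Obj(\psi)$ meeting both $U$ and $\overline U$.*

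*Proof.* An edge contributed by $\Gamma_i$ starts in $P(\Gamma_i)\subseteq U_i$ and ends in some $U_j$ with $j\le i$. Along a walk, the block index never increases, so it is eventually constant. Thus (C2) holds. ∎

For programs with two modules, this is the main theorem of Fandinno (2019).

### 5.3 Positive cycles between modules in C19

If $\mathbf K$ has no positive occurrence, (C2) can be replaced by an elimination process carried out by the modules. It plays the role of the greatest unfounded set of Van Gelder et al. (1991).

Given a G91-solution $(W_i)_i$, define for ordinals $\alpha$ and limit ordinals $\lambda$

$$
X_i^0=\{(H,T)\mid H\subseteq T\in W_i\},\qquad
X_i^{\alpha+1}=\{x\in X_i^\alpha\mid X^\alpha,x\models\Gamma_i\},\qquad
X_i^\lambda=\bigcap_{\alpha<\lambda}X_i^\alpha,
$$

where $X^\alpha=\bigsqcup_jX_j^\alpha$. The proof below shows that these sets remain non-empty. They decrease, and so they reach final values $X_i^\infty$, with product $X^\infty$.

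**Theorem 1.** *Let $\mathbf K$ have no positive occurrence in $\Gamma$, and take any modular splitting of $\Gamma$. The C19-world views of $\Gamma$ are exactly the products of those G91-solutions that satisfy $X_i^\infty=W_i$ for all $i$.*

*Proof.* Let $W$ be the product of a G91-solution, and let $Y$ be any model of $\Gamma$ with $Y^t=W$. We show by induction that $Y\subseteq X^\alpha$. The initial and limit stages are clear. Suppose that $Y\subseteq X^\alpha$. Since $X^\alpha\subseteq X^0$, we have $(X^\alpha)^t=W$. For $y\in Y$, Lemma 4(a) gives $X^\alpha,y\models\Gamma_i$, because its locality hypothesis is vacuous. By Observation 1(b), $y|_{U_i}\in X_i^{\alpha+1}$ for every $i$, so $y\in X^{\alpha+1}$.

Taking $Y=W$ shows that $W_i\subseteq X_i^\alpha$ at every stage. Since the process is stationary at $X^\infty$, Observation 1(b) gives $X^\infty\models\Gamma$. So $X^\infty$ is the greatest model $Y$ of $\Gamma$ with $Y^t=W$. Hence $W$ is minimal iff $X^\infty=W$. Now apply Proposition 1 and Part I. ∎

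For programs, the modules exchange very little information. By Observation 1, $W$ fixes the values of all subjective literals except the non-negated literals $\mathbf Ka$ with $a$ an atom. The value of such a literal in $X^\alpha$ is determined by the module that owns $a$, and it can change only from false to true. If no value changes in one step, the next step removes nothing. So if the program has $k$ such literals, with $k$ finite, the process is stationary from stage $k+1$.

### 5.4 Why the three conditions are needed

In each construction below, two of the conditions hold and the third fails. We begin with (C1).

**Counterexample 1.** Take the bottom $\{\mathbf Ka\to a\}$ over $U=\{a\}$ and the top $\{\mathbf Ka\}$. Conditions (C2) and (C3) hold. The view $[\{a\}]$ is a G91-world view of the union, and it is minimal because of $\mathbf Ka$. It is not a C19-world view of the bottom, where $\{(\emptyset,\{a\})\}$ undercuts it. ∎

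Condition (C2) is needed for every graph that violates it. The following construction generalises the infinite chain of Harrison and Lifschitz (2016, Section 6).

**Theorem 2.** *Let $G$ be a directed graph on $At$ and $(U_i)_i$ a partition of $At$. Let $\Pi_G$ consist of the rules $\mathbf Kb\to a$ for the edges $(a,b)$ of $G$, each placed in the module of its head. This program has dependency graph $G$, and C19 respects this splitting iff (C2) holds.*

*Proof.* The graph of $\Pi_G$ is $G$ by construction, and (C2) is sufficient by Part II. Suppose that (C2) fails. Let $D\neq\emptyset$ be the set of atoms that start an infinite walk changing block infinitely often. An atom lies in $D$ iff it has a successor in $D$. So $\Pi_G^{[D]}$ is equivalent to the set of facts $D$, and $[D]$ is a G91-world view. It is undercut by $\{(\emptyset,D)\}$, so it is not a C19-world view.

By Part I, the views $W_i=[D\cap U_i]$ form a G91-solution. Let $X\models E_i$ with $X^t=W_i$, and let $a\in D\cap U_i$. There is a walk $a=a_0,\dots,a_n$ in $D$ whose first atom outside $U_i$ is $a_n$. Up to equivalence, $E_i$ contains the fact $a_{n-1}$ and the rules $\mathbf Ka_{m+1}\to a_m$ for $m<n-1$. So $X$ satisfies $\mathbf Ka_{n-1},\dots,\mathbf Ka_0$ in turn. Since $a$ was arbitrary, $X$ is total. Thus $(W_i)_i$ is a C19-solution whose product is not a C19-world view. ∎

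One might suspect that (C3) only compensates for a poor choice of reduct. The next theorem excludes this. For an index set $I$ and distinct atoms $q$ and $p_k$ ($k\in I$), put

$$
\Gamma_b=\Big\{\bigvee_{k\in I}p_k\Big\},\qquad
\varphi_k=(\mathbf Kq\to q)\wedge\mathbf K(p_k\to q),\qquad
\Gamma_S=\Gamma_b\cup\{\varphi_k\mid k\in S\}.
$$

The bottom $\Gamma_b$ is objective and has a single world view. The splitting of $\Gamma_S$ into this bottom and the remaining top is ordered and satisfies (C1) and (C2). A reduct computed formula by formula would replace each $\varphi_k$ by a theory $\Delta_k$. We allow $\Delta_k$ to depend on the bottom in any way and to use auxiliary atoms from a set $A$ fixed in advance.

**Theorem 3.** *Let $A$ be any set of atoms containing $q$. There is an index set $I$, finite if $A$ is finite, such that the following holds with new atoms $p_k\notin A$. No family $(\Delta_k)_{k\in I}$ of theories over $A$ satisfies, for all non-empty $S\subseteq I$,*

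$$
\Gamma_S\text{ has a C19-world view satisfying }\mathbf Kq\quad\text{iff}\quad\Delta_S=\bigcup_{k\in S}\Delta_k\text{ has one.}\tag{3}
$$

*For $A=\{q\}$, five indices suffice.*

*Proof.* We first show that the left side of (3) holds iff $S=I$. With respect to a view satisfying $\mathbf Kq$, the theory $\Gamma_S$ reduces to one equivalent to $\Gamma_b\cup\{q\}$. So $W=\{\{p_k,q\}\mid k\in I\}$ is its only G91-world view satisfying $\mathbf Kq$.

Let $S=I$, and let $Y\models\Gamma_I$ with $Y^t=W$. For each $(H,\{p_k,q\})\in Y$, the bottom forces $p_k\in H$, and then $\varphi_k$ forces $q\in H$. So $W$ is minimal. If instead $m\in I\setminus S$, replace the member $\{p_m,q\}$ of $W$ by the pair $(\{p_m\},\{p_m,q\})$. The resulting HT-view satisfies the bottom, falsifies $\mathbf Kq$ and satisfies $\mathbf K(p_k\to q)$ for every $k\ne m$. So it undercuts $W$ in $\Gamma_S$.

Now suppose that (3) holds for all non-empty $S$. Then $\Delta_I$ has a C19-world view $W^*$ satisfying $\mathbf Kq$. This view is over $A$ and is a model of every $\Delta_S$. By Proposition 1, it fails to be a C19-world view of $\Delta_S$ iff $S$ has a *witness* of one of three kinds:

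1. an HT-view that undercuts $W^*$ in $\Delta_S$;
2. a pair $(H,T)$ with $H\subsetneq T\in W^*$ and $W^*,(H,T)\models\Delta_S$;
3. a set $T\in SM[\Delta_S^{W^*}]\setminus W^*$.

A common witness for $S$ and $S'$ is a witness for $S\cup S'$. This is clear for the first two kinds. For the third, $W^*,T$ satisfies both theories, and no $W^*,(H,T)$ with $H\subsetneq T$ satisfies even $\Delta_S$.

All witnesses are objects over $A$. Choose $I$ of cardinality greater than that of the set of all HT-views and pairs over $A$. By (3), each set $I\setminus\{m\}$ has a witness, so two of these sets share one. Their union is $I$, which contradicts the choice of $W^*$.

If $A=\{q\}$, then $W^*=[\{q\}]$. There are two possible witnesses of the first kind and one of each other kind, so $|I|=5$ suffices. ∎

Thus G91 and C19, which both satisfy epistemic splitting on programs, behave differently already on finite propositional theories with an objective bottom.

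## 6 Applying symmetric splitting to a first-order specification

We extend Example 1 to any set of colleges, which we take as the ground terms. Let facts $rival(c,d)$ describe a symmetric, irreflexive relation, and add

$$
\begin{gathered}
\forall c\,\big(high(c)\vee fair(c)\big),\qquad\forall c\,\big(high(c)\to \mathit{offer}(c)\big),\\
\forall c\,\big(fair(c)\wedge\neg\mathbf K\,\exists d\,(rival(c,d)\wedge \mathit{offer}(d))\to \mathit{offer}(c)\big).
\end{gathered}
$$

We form one module for the facts and one for each college $c$, the latter with block $\{high(c),fair(c),\mathit{offer}(c)\}$. All occurrences of $\mathbf K$ are negated, each module has only its own atoms in strictly positive positions, and no edge leaves a block. So both parts of the Main Theorem apply.

The module of facts has a single world view, with a single belief set. Since $rival(c,c)$ is false in it, the reduced query of college $c$ is equivalent to a truth constant. It is true iff the view of some rival $d$ satisfies $\mathbf K\,\mathit{offer}(d)$. Indeed, if none does, we can choose a belief set without an offer from every rival, and these choices occur together in a member of the product.

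The reduced module of $c$ is therefore equivalent to an objective theory. Its only world view is the generous one if no rival is generous, and the strict one otherwise. Hence, under both G91 and C19, the world views correspond one-to-one to the maximal independent sets of the rivalry graph. With $n$ colleges, each world view has $2^n$ belief sets, while each of its college factors has two.

## 7 Conclusions

Under G91, epistemic splitting needs neither an order between the modules nor the syntax of programs. It is enough that the modules share no atoms outside $\mathbf K$. Under C19, both extensions need conditions. The table shows the hypotheses under which Property 1 holds.

| Modular splitting | G91 | C19 |
|---|---|---|
| Programs, bottom and top | none (Cabalar et al. 2021) | none (Fandinno 2019) |
| Programs, arbitrary modules | none | (C2) |
| Theories, ordered modules | none | (C1), (C3) |
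| Theories, arbitrary modules | none | (C1), (C2), (C3) |

None of the listed conditions can be omitted from its row. For programs that violate (C2), Theorem 1 still describes the C19-world views exactly. We have not treated modules that share atoms objectively, strong negation of compound formulas, or readings of $\mathbf M$ in C19 other than $\neg\mathbf K\neg$.

## References

Brewka, G. and Eiter, T. 2007. Equilibria in heterogeneous nonmonotonic multi-context systems. In *Proc. AAAI*.

Cabalar, P., Fandinno, J. and Fariñas del Cerro, L. 2020. Autoepistemic answer set programming. *Artificial Intelligence* 289, 103382.

Cabalar, P., Fandinno, J. and Fariñas del Cerro, L. 2021. Splitting epistemic logic programs. *Theory and Practice of Logic Programming* 21. arXiv:1812.08763.

Costantini, S. and Formisano, A. 2024. Epistemic logic programs: a study of some properties. *Theory and Practice of Logic Programming*. arXiv:2309.16344.

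Fandinno, J. 2019. Founded (auto)epistemic equilibrium logic satisfies epistemic splitting. *Theory and Practice of Logic Programming* 19. arXiv:1907.09247.

Fandinno, J., Faber, W. and Gelfond, M. 2022. Thirty years of epistemic specifications. *Theory and Practice of Logic Programming* 22. arXiv:2108.07669.

Ferraris, P., Lee, J., Lifschitz, V. and Palla, R. 2009. Symmetric splitting in the general theory of stable models. In *Proc. IJCAI*.

Gelfond, M. 1991. Strong introspection. In *Proc. AAAI*, 386–391.

Gelfond, M. and Przymusinska, H. 1992. On consistency and completeness of autoepistemic theories. *Fundamenta Informaticae* 16.

Harrison, A. and Lifschitz, V. 2016. Stable models for infinitary formulas with extensional atoms. *Theory and Practice of Logic Programming* 16. arXiv:1608.01603.

Hecher, M., Morak, M. and Woltran, S. 2020. Structural decompositions of epistemic logic programs. In *Proc. AAAI*. arXiv:2001.04219.

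Oikarinen, E. and Janhunen, T. 2008. Achieving compositionality of the stable model semantics for Smodels programs. *Theory and Practice of Logic Programming* 8, 717–761.

Truszczyński, M. 2012. Connecting first-order ASP and the logic FO(ID) through reducts. In *Correct Reasoning*, LNCS 7265.

Van Gelder, A., Ross, K. A. and Schlipf, J. S. 1991. The well-founded semantics for general logic programs. *Journal of the ACM* 38, 620–650.

Vennekens, J., Gilis, D. and Denecker, M. 2006. Splitting an operator: algebraic modularity results for logics with fixpoint semantics. *ACM Transactions on Computational Logic* 7. arXiv:cs/0405002.

Watson, R. 2000. A splitting set theorem for epistemic specifications. In *Proc. NMR*. arXiv:cs/0003038.
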